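# Negative Binomial Point Processes without Fixed Atoms, Characterization and Sharp Existence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wu [J. Inequal. Appl. 2019:312] characterize the counts of a discrete compound Poisson point process by five assumptions, with the negative binomial law as their leading example. We determine what remains when the convolution assumption is dropped and each count is only known to be negative binomial, with a dispersion that may depend on the set. Let $\mu$ be a nonzero, locally finite, diffuse measure on $\mathbb R^d$. There is a point process with mean measure $\mu$ whose count in every bounded Borel set $A$ is negative binomial or Poisson, with variance $\mu(A)(1+\beta(A))$, if and only if
$$\beta(A)=b+\int_A w\,d\mu,\qquad b\ge0,\qquad 0\le w\in L^\infty(\mu),\qquad \int(\|w\|_\infty-w)\,d\mu\le 1+b .$$
The two classical negative binomial processes are special cases, and every other case is realized by an explicit Poisson cluster process. For simple processes we identify the whole law. The same criterion holds for Poisson–Tweedie counts of index $0<a\le2$. It fails for every $a>2$, where we find the exact criterion for simple processes. Applications are given to count vectors and to random measures with gamma values.

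## 1 Introduction

The negative binomial (NB) distribution is the standard model for over-dispersed counts. Counts are often recorded on regions chosen by the observer, such as quadrats or genomic windows, so one wants a point process for which the model holds on every region. For Poisson counts the situation is classical. Copeland and Regan (1936) derived the Poisson law from postulates, and Rényi (1967) proved that a simple process with Poisson counts on all Borel sets and a diffuse mean measure is a Poisson process. Zhang and Wu (2019) extended the postulates to the discrete compound Poisson point process (DCPP), and used its NB case for regression with unknown dispersion. Their strongest assumption is that the law of the count in a disjoint union is a convolution.

Without that assumption, two NB processes are standard; see Daley and Vere-Jones (2003, Sect. 6.4). One is the DCPP with logarithmic multiplicities, which has independent increments. The other is the Poisson process whose mean measure is multiplied by a single gamma variable, studied by Grégoire (1984). Diggle and Milne (1983) searched for further examples and conjectured that none is stationary, ergodic and orderly. Zografi and Xekalaki (2017) responded to this difficulty by turning to another family of distributions. We know of no published example without fixed atoms that has NB counts on all bounded Borel sets and count laws different from those of the two standard processes, and of no classification.

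We give such a classification, without assuming stationarity, simplicity or infinite divisibility. It contains an infinite-dimensional family of further examples. For instance, there is a simple process of unit intensity on the line which is Poisson on $[0,1]$, is mixed Poisson with a standard exponential rate elsewhere, and has an NB or Poisson count in every bounded Borel set. If $[0,1]$ is replaced by any longer interval, no such process exists.

The classification shows how far the theorem of Zhang and Wu can be improved for NB counts. For a positive bounded intensity, four of their five assumptions hold automatically. The convolution assumption does not. One instance of it implies all instances inside the same region, and we find the largest possible departure outside that region.

Section 2 states the characterization and Section 3 constructs the processes. Section 4 gives the applications. The necessity proofs and the case $a>2$ are in the Appendix.

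## 2 Negative binomial point processes

### 2.1 Definition and preliminaries

The NB law belongs to a wider family which needs no extra work in our proofs. For $a>0$ put
$$L(y)=L_a(y):=\int_0^1(1+yu)^{-a}\,du\qquad(y>-1).$$

**Definition 2.1.** Let $m>0$ and $\beta\ge0$. We write $Y\sim \mathrm{PT}_a(m,\beta)$ if
$$\mathrm E(1-s)^Y=\exp\{-ms\,L(\beta s)\}\qquad(0\le s\le1).\tag{1}$$

These are Poisson–Tweedie distributions; see Hougaard, Lee and Whitmore (1997). For $a=1$ we have $L(y)=\log(1+y)/y$, and (1) equals $(1+\beta s)^{-m/\beta}$. This is the NB law with mean $m$ and variance $m(1+\beta)$. The indices $a=1/2$ and $a=2$ give the Poisson–inverse Gaussian and Pólya–Aeppli laws. The value $\beta=0$ gives the Poisson law, which we include in each family.

Every law (1) is discrete compound Poisson. Indeed, the derivative of its exponent in $z=1-s$ is $m(1+\beta-\beta z)^{-a}$, which has nonnegative Taylor coefficients. Its first three factorial cumulants are $\kappa_1=m$, $\kappa_2=am\beta$ and $\kappa_3=a(a+1)m\beta^2$. Hence
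$$a\,\kappa_1\kappa_3=(a+1)\,\kappa_2^2.\tag{2}$$

Let $E=\mathbb R^d$. A point process $N$ is a random locally finite counting measure on $E$, with multiple points allowed. It is *simple* if almost surely it has no multiple points. Throughout, $\mu$ is a nonzero, locally finite, diffuse measure. A mean measure is diffuse exactly when the process has no fixed atoms. We write $\mu(f)=\int f\,d\mu$. Let $\mathcal B_+$ be the class of bounded Borel sets of positive $\mu$-measure, and $\mathcal F$ the space of bounded Borel functions with bounded support.

**Definition 2.2.** Let $\beta:\mathcal B_+\to[0,\infty)$ be any function. A *$\mathrm{PT}_a$ process with parameters $(\mu,\beta)$* is a point process with mean measure $\mu$ such that $N(A)\sim\mathrm{PT}_a(\mu(A),\beta(A))$ for all $A\in\mathcal B_+$. For $a=1$ we call it an *NB process*.

Nothing is assumed about joint distributions or about the regularity of $\beta$.

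### 2.2 A characterization of the possible count distributions

**Theorem 2.1.** *Let $0<a\le2$. A $\mathrm{PT}_a$ process with parameters $(\mu,\beta)$ exists if and only if there are $b\ge0$ and $0\le w\in L^\infty(\mu)$ such that*
$$\beta(A)=b+\nu(A)\quad(A\in\mathcal B_+),\qquad\text{where }d\nu=w\,d\mu,\tag{3}$$
*and*
$$\int_E(\|w\|_\infty-w)\,d\mu\le1+b.\tag{4}$$
*Any such process $N$ is simple if and only if $b=0$, and its set of distinct points satisfies*
$$\mathrm E\prod_{x\in\operatorname{supp}N}(1-f(x))=\exp\{-\mu(f)\,L(b+\nu(f))\}\qquad(f\in\mathcal F,\ 0\le f\le1).\tag{5}$$

Splitting a set into two parts shows that $\beta$ determines $b$, and hence $w$. By monotone limits, the description of $N(A)$ extends to every Borel set with $0<\mu(A)<\infty$.

The DCPP has $w=0$, and the mixed Poisson process has $b=0$ and constant $w$. When $b=0$, formula (5) determines the law of $N$. When $b>0$, the theorem determines the count laws and the law of the support, and we make no uniqueness claim for the law of $N$.

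**Remark 1.** For NB counts, the conditions have a statistical meaning. Given (3), the condition $w\ge0$ says that the variance-to-mean ratio does not decrease when the region is enlarged. Condition (4) is equivalent to inequality (12) below, which says that the squared coefficient of variation $(1+\beta(A))/\mu(A)$ does not increase.

The range of indices in Theorem 2.1 cannot be enlarged. For $a>2$ define
$$\delta_a(y):=-\frac{L(y)}{L'(y)}-y\quad(0\le y<\infty),\qquad\delta_a(\infty):=0 .$$

**Theorem 2.2.** *Let $a>2$. A $\mathrm{PT}_a$ process is simple if and only if (3) holds with $b=0$. A simple $\mathrm{PT}_a$ process with parameters $(\mu,\beta)$ exists if and only if $\beta(A)=\nu(A)=\int_Aw\,d\mu$, with $0\le w\in L^\infty(\mu)$ and*
$$\int_E(\|w\|_\infty-w)\,d\mu\le\delta_a(\nu(E)).\tag{6}$$
*Its law is then given by (5) with $b=0$.*

Thus, when $\mu(E)=\infty$, simple $\mathrm{PT}_a$ processes other than mixed Poisson processes exist exactly for $a\le2$.

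## 3 Construction of the processes

This section proves sufficiency in Theorem 2.1. We first reduce all indices $a\le 2$ to one rational function.

**Lemma 3.1.** *Let $\pi_a$ be the $\mathrm{Beta}(a,2-a)$ law for $0<a<2$, and let $\pi_2$ be the unit mass at $1$. Then*
$$L(y)=\int_{(0,1]}\frac{\pi_a(dv)}{1+vy}\qquad(y>-1).$$

*Proof.* On both sides, the coefficient of $(-y)^n$ is $a(a+1)\cdots(a+n-1)/(n+1)!$. Both sides are analytic on $(-1,\infty)$. ∎

Assume (3) and (4), and put
$$c:=\|w\|_\infty,\qquad d\sigma:=(c-w)\,d\mu .$$
Then $\nu+\sigma=c\mu$ and $\sigma(E)\le1+b$. If $c=0$, take the DCPP whose count on a set of unit $\mu$-measure is $\mathrm{PT}_a(1,b)$.

Suppose $c>0$. For $v\in(0,1]$ let $h=v/(1+bv)$. Build a cluster $Z_v$ from three independent ingredients.

1. Draw a standard exponential variable $T$, and then a Poisson process with mean measure $Th\nu$.
2. With probability $h\sigma(E)$, add one point with law $\sigma/\sigma(E)$.
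3. Give each point an independent geometric multiplicity on $\{1,2,\dots\}$ with mean $1+bv$.

Condition (4) is used in the second step: since $h\le1/(1+b)$, we have $h\sigma(E)\le1$.

**Proposition 3.1.** *Let $\{v_j\}$ be a Poisson process on $(0,1]$ with mean measure $\pi_a(dv)/(cv)$, and attach independent clusters $Z_{v_j}$ to its points. Then $N=\sum_jZ_{v_j}$ is a $\mathrm{PT}_a$ process with parameters $(\mu,\beta)$.*

*Proof.* We have $\mathrm EZ_v(A)=h(1+bv)(\nu+\sigma)(A)=cv\mu(A)$. So $N$ has mean measure $\mu$, and in particular it is locally finite.

If $K$ is one of the geometric multiplicities, then
$$g:=1-\mathrm E(1-s)^K=\frac{(1+bv)s}{1+bvs},\qquad hg=\frac{vs}{1+bvs}.$$
The two parts of the cluster give
$$\mathrm E(1-s)^{Z_v(A)}=\frac{1-hg\,\sigma(A)}{1+hg\,\nu(A)}.$$
Using $\nu+\sigma=c\mu$, we obtain
$$1-\mathrm E(1-s)^{Z_v(A)}=\frac{hg\,c\mu(A)}{1+hg\,\nu(A)}=\frac{cvs\,\mu(A)}{1+vs\,\beta(A)}.\tag{7}$$
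The marking theorem and Campbell's theorem (Kingman, 1993), followed by Lemma 3.1, yield
$$-\log\mathrm E(1-s)^{N(A)}=\int\frac{s\mu(A)}{1+vs\beta(A)}\,\pi_a(dv)=\mu(A)\,s\,L(\beta(A)s).\qquad∎$$

**Remark 2.** For a single count, the underlying representations are classical. Kendall (1948) obtains the NB law from Poisson immigration of families with linear-fractional generating functions, and Bondesson (1982) represents gamma variables as Poisson sums of exponential ones. The construction above makes such a representation hold on all sets at once.

## 4 Application

In this section $a=1$.

### 4.1 Application to the assumptions of Zhang and Wu

Write $P_k(A)=P(N(A)=k)$, and let $|A|$ be Lebesgue measure. Theorem 2.1 of Zhang and Wu (2019) has the following assumptions.

1. $P_k(A)>0$ whenever $0<|A|<\infty$.
2. $\sum_kP_k(A)=1$.
3. For disjoint $A_1,A_2$, the law of $N(A_1\cup A_2)$ is the convolution of the laws of $N(A_1)$ and $N(A_2)$.
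4. $P(N(A)\ge1)\to0$ as $|A|\to0$.
5. $P_k(A)/P(N(A)\ge1)\to\alpha_k$ as $|A|\to0$, for a probability sequence $(\alpha_k)_{k\ge1}$.

It concludes that all counts are compound Poisson with the same jump law $(\alpha_k)$.

**Corollary 4.1.** *Let $N$ be an NB process whose mean measure has a positive bounded density.*

*(a) Assumptions 1, 2, 4 and 5 hold. The limit in Assumption 5 is the logarithmic law $\alpha_k=-q^k/(k\log(1-q))$ with $q=b/(1+b)$, read as $\alpha_1=1$ if $b=0$.*

*(b) Assumption 3 holds if and only if $w=0$.*

*(c) Suppose Assumption 3 holds for one disjoint pair $A_1,A_2\in\mathcal B_+$, and let $S=A_1\cup A_2$. Then it holds for all disjoint subsets of $S$, and*
$$b\le\beta(A)\le b+(1+b)\frac{\mu(A\setminus S)}{\mu(S)}\qquad(A\in\mathcal B_+).$$
*For each $b$ and $S$, one such process attains the upper bound for all $A$ simultaneously.*

*Proof.* Assumptions 1 and 2 are clear. The count $N(A)$ is compound Poisson with rate $\mu(A)L(\beta(A))$ and logarithmic jumps with parameter $\beta(A)/(1+\beta(A))$. As $|A|\to0$, the rate tends to $0$ and $\beta(A)\to b$. This proves (a).

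For disjoint $A_1,A_2$, formula (3) gives
$$\operatorname{Var}N(A_1\cup A_2)-\operatorname{Var}N(A_1)-\operatorname{Var}N(A_2)=\mu(A_1)\nu(A_2)+\nu(A_1)\mu(A_2).$$
Since $w\ge0$, the convolution identity for a pair in $\mathcal B_+$ forces $w=0$ almost everywhere on its union $S$. Conversely, if $w=0$ on $S$, then $\beta=b$ on its subsets, and the identity follows from (1). This proves (b) and the first claim of (c).

If $w=0$ on $S$, then (4) gives $\|w\|_\infty\le(1+b)/\mu(S)$, which proves the bound. The function $w=(1+b)\mathbf 1_{E\setminus S}/\mu(S)$ satisfies (4) and attains it. ∎

The example in the Introduction has $b=0$ and $w=\mathbf 1_{\mathbb R\setminus[0,1]}$.

### 4.2 Case of stationary processes

**Corollary 4.2.** *The count laws of stationary NB processes are exactly those with*
$$\mu(A)=m|A|,\qquad\operatorname{Var}N(A)=(1+b)\mu(A)+c\,\mu(A)^2,\qquad m>0,\quad b,c\ge0 .$$

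*Proof.* Stationarity makes $\mu$ and $\nu$ translation invariant, so $w$ is a constant $c$. Conversely, a constant $w$ satisfies (4), and the construction of Section 3 is then stationary. ∎

The two classical processes lie on the two edges of the quadrant $b,c\ge0$, and the whole interior is also attained. Along increasing cubes, (1) shows that $N(A)/\mu(A)$ converges in law to a gamma variable with mean $1$ and variance $c$. So ergodicity requires $c=0$, while simplicity requires $b=0$. Only the Poisson process has both properties, in agreement with the conjecture of Diggle and Milne.

### 4.3 Case of count vectors

Let $p\circ Y$ denote binomial thinning of $Y$, with different thinnings performed independently.

**Corollary 4.3.** *Let $(Y_1,\dots,Y_n)$ be counts with means $m_i\in(0,\infty)$. The sum $\sum_ip_i\circ Y_i$ is NB for every nonzero $p\in[0,1]^n$ if and only if*
$$\mathrm E\prod_i(1-s_i)^{Y_i}=\exp\Big\{-\Big(\sum_i m_is_i\Big)L_1\Big(\sum_i\beta_is_i\Big)\Big\}\tag{8}$$
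*for some $\beta_i\ge0$. The right side is a probability generating function if and only if*
$$\max_i\frac{\beta_i}{m_i}\le\frac{1+\sum_j\beta_j}{\sum_jm_j}.$$

*Proof.* Under (8), taking $s_i=p_is$ shows that all thinned sums are NB.

Conversely, suppose they are NB. Scatter $Y_i$ independent uniform points on $I_i=[i-1,i)$. The count in $A$ has the law of the thinned sum with $p_i=|A\cap I_i|$, so we obtain a simple NB process. Thinning by $p$ multiplies both parameters in (1) by $p$. Hence $w$ is a constant $\beta_i/m_i$ on $I_i$. Now (5) gives (8), and (4) gives the inequality.

Finally, if the inequality holds, Theorem 2.1 supplies a simple process with these parameters. Its counts $N(I_i)$ satisfy (8). ∎

The negative multinomial distribution is the special case in which the ratios $\beta_i/m_i$ are equal and positive.

### 4.4 Case of gamma random measures

**Corollary 4.4.** *There is a random measure $\Lambda$ with mean measure $\mu$ such that each $\Lambda(A)$, $A\in\mathcal B_+$, is gamma with scale $\beta(A)$ (constant if $\beta(A)=0$), if and only if (3) holds with $b\ge0$, $0\le w\in L^\infty(\mu)$ and*
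$$\int_E(\|w\|_\infty-w)\,d\mu\le b.$$

*Proof.* For $t>0$, the Cox process directed by $t\Lambda$ is an NB process with parameters $(t\mu,t\beta)$. Theorem 2.1 gives (3) and $t\int(\|w\|_\infty-w)\,d\mu\le1+tb$. Divide by $t$ and let $t\to\infty$.

For the converse, if $b=0$ then $w$ is constant, and we take $\Lambda=\xi\mu$ with $\xi$ gamma or constant. If $b>0$ and $w=0$, take the gamma process. Otherwise, repeat Section 3 with $h=1/b$, replacing the multiplicities by exponential weights $K$ of mean $bv$. Then $h\sigma(E)\le1$, and $g=1-\mathrm Ee^{-sK}$ again satisfies $hg=vs/(1+bvs)$. The calculation (7) gives $\mathrm Ee^{-s\Lambda(A)}=(1+\beta(A)s)^{-\mu(A)/\beta(A)}$. ∎

In particular, a simple NB process with nonconstant $w$ is not a Cox process, although each of its counts is mixed Poisson.

## 5 Appendix: Proofs

### 5.1 Proof of Theorem 2.1

Sufficiency was proved in Section 3. Now let $N$ be a $\mathrm{PT}_a$ process. Everything in this subsection holds for all $a>0$.

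We pass from sets to functions by sampling fine cubes. Fine partitions are the usual tool for recovering a simple process from its void probabilities; see Rényi (1967) and Kallenberg (2017).

For $x=(x_1,\dots,x_k)$, let $f[x]$ be the product of $f$ over the *distinct* points among $x_1,\dots,x_k$. Let $Q_n(x)$ be the half-open dyadic cube of side $2^{-n}$ containing a point $x$. Attach to the cubes independent uniform variables $U_Q$ on $(0,1)$, independent of $N$.

**Lemma 5.1.** *Let $0\le f\le1$ be Borel and vanish outside a bounded Borel set $W$. Put $A_n=\{x:U_{Q_n(x)}<f(x)\}$. If $C$ is a finite signed measure on $W^k$ and the one-dimensional marginals of $|C|$ are diffuse, then*
$$C(A_n^k)\to\int f[x]\,C(dx)\quad\text{in }L^2 .$$

*Proof.* Distinct points eventually lie in distinct cubes. So for each tuple $x$, we have $P(x\in A_n^k)=f[x]$ for all large $n$. By dominated convergence, the first two moments of $C(A_n^k)$ tend to
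$$\int f[x]\,C(dx)\quad\text{and}\quad\iint f[(x,x')]\,C(dx)\,C(dx').$$
Since the marginals are diffuse, $x$ and $x'$ have no point in common for $|C|\otimes|C|$-almost every pair. For such pairs $f[(x,x')]=f[x]f[x']$, so the variance tends to zero. ∎

*Step 1. A polynomial identity.* Let $M_2,M_3$ be the factorial moment measures of $N$, with a point of multiplicity $j$ counted as $j$ particles. Put
$$C_2=M_2-\mu^{\otimes2},\qquad C_3=M_3-3\mu\otimes M_2+2\mu^{\otimes3}.$$
These are finite signed measures on bounded sets, and $C_k(A^k)$ is the $k$th factorial cumulant of $N(A)$. A $\mu$-null set almost surely contains no point of $N$. Hence, on bounded sets, the marginals of $|C_k|$ are absolutely continuous with respect to $\mu$.

Let $K_k(f)=\int f[x]\,C_k(dx)$. Apply (2) to each realization of $A_n$; it is trivially true if $\mu(A_n)=0$. Lemma 5.1 gives
$$a\,\mu(f)K_3(f)=(a+1)K_2(f)^2\tag{9}$$
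for $f\in\mathcal F$ with $0\le f\le1$.

Now take any $f\in\mathcal F$, vanishing outside a bounded set $W$, and let $f_t=\frac12\mathbf 1_W+t(f-\frac12\mathbf 1_W)$. Both sides of (9), evaluated at $f_t$, are polynomials in $t$. They agree for small $|t|$, and hence at $t=1$. So (9) holds on all of $\mathcal F$.

*Step 2. The dispersion is affine.* Separate the diagonal and off-diagonal parts of $C_2$ to write $K_2(f)=D(f)+H(f,f)$. Here $H$ is a symmetric bilinear form, and
$$D(f)=\mathrm E\sum_xf(x)\,N(\{x\})\,(N(\{x\})-1).$$
If $\mu(f)=0$, then (9) gives $K_2(f)=K_2(-f)=0$. Therefore $D(f)=H(f,f)=0$.

Fix a nonnegative $e\in\mathcal F$ with $\mu(e)=1$, and apply this to $f-\mu(f)e$. For every $f\in\mathcal F$ we get
$$D(f)=ab\,\mu(f),\qquad H(f,f)=a\,\mu(f)\,\nu(f),$$
where
$$b:=D(e)/a\ge0,\qquad\nu(f):=\{2H(e,f)-H(e,e)\mu(f)\}/a .$$
On bounded sets, $\nu$ is a finite signed measure that vanishes on $\mu$-null sets. So it has a locally integrable density $w$.

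Taking $f=\mathbf 1_A$ and using $\kappa_2=a\mu(A)\beta(A)$ proves (3), with $w$ so far of arbitrary sign. The formula for $D$ shows that $N$ is simple if and only if $b=0$.

*Step 3. The law of the support.* For every bounded Borel set $A$,
$$P(N(A)=0)=\exp\{-\mu(A)L(b+\nu(A))\}.$$
Substitute $A_n$ and take expectations. By Lemma 5.1 with $k=1$ and bounded convergence, the right side tends to the right side of (5). Given $N$, the probability that $A_n$ misses $N$ equals $\prod_{x\in\operatorname{supp}N}(1-f(x))$ for all large $n$. This proves (5).

*Step 4. The sign and size of $w$.* Take $A\subset W$ in $\mathcal B_+$, and write
$$M=\mu(W),\qquad B=\beta(W)\ge0,\qquad\omega=\nu(A)/\mu(A).$$
Let $p_k$ be the probability that $N$ has exactly $k$ distinct points in $A$ and none in $W\setminus A$. For $0\le t\le\mu(A)$, formula (5) with $f=\mathbf 1_W-t\mathbf 1_A/\mu(A)$ reads
$$F(t):=\sum_{k\ge0}p_k\Big(\frac t{\mu(A)}\Big)^k=\exp\{-(M-t)L(B-\omega t)\}.$$

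The right side is analytic on the open interval $J=\{t:B-\omega t>-1\}$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$ (Flajolet and Sedgewick, 2009, Theorem IV.6). Hence the radius of $F$ satisfies $R\ge\sup J$, and the equality holds on $J\cap(-R,R)$.

Put $y=B-\omega t$. Since $L(y)+yL'(y)=(1+y)^{-a}$, for $y\ne0$ we have
$$\frac{F'(t)}{F(t)}=L(y)+\omega(M-t)L'(y)=\frac{(B-\omega M)L(y)+\omega(M-t)(1+y)^{-a}}{y}.\tag{10}$$
Suppose $\omega\ne0$, and let $t_0=(1+B)/\omega$ be the finite endpoint of $J$. As $y\downarrow-1$, the function $L(y)$ is bounded if $a<1$, logarithmic if $a=1$, and of order $(1+y)^{1-a}$ if $a>1$. In all cases $L(y)=o((1+y)^{-a})$. Thus, as $t\to t_0$ within $J$,
$$(1+y)^a\,\frac{F'(t)}{F(t)}\longrightarrow1+B-\omega M.\tag{11}$$

Suppose first that $\omega<0$. Then $J=(t_0,\infty)$, so $F$ is entire, and $F'/F$ is meromorphic with only simple poles. The limit in (11) is positive, and $1+y=|\omega|(t-t_0)$. This forces a pole at $t_0$ and $a=1$. But $B-\omega M>0$, so (10) then expresses $\log(1+y)=yL(y)$ as a meromorphic function near $y=-1$. This is impossible. Hence $\omega\ge0$ for every $A$, that is, $w\ge0$ almost everywhere.

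Suppose next that $\omega>0$. Then $F'\ge0$ on $[0,t_0)$, so the limit in (11) is nonnegative. Including the trivial case $\omega=0$, we have shown
$$\frac{\nu(A)}{\mu(A)}\le\frac{1+\beta(W)}{\mu(W)}\qquad(A\subset W\text{ in }\mathcal B_+).\tag{12}$$

Let $c_W$ be the essential supremum of $w$ on $W$. Taking the supremum over $A$ in (12) gives
$$\int_W(c_W-w)\,d\mu\le1+b.$$
Let $W$ increase to $E$ along balls. The nonnegative integrands $\mathbf 1_W(c_W-w)$ increase to $\|w\|_\infty-w$. Monotone convergence gives both $\|w\|_\infty<\infty$ and (4). ∎

### 5.2 Proof of Theorem 2.2

*Step 1. Necessity.* Section 5.1 gives (3), (5), the criterion for simplicity, and $0\le w\in L^\infty(\mu)$. Let $b=0$.

Since $F'(0)\ge0$, the first equality in (10) gives $\omega M\le B+\delta_a(B)$. Taking the supremum over $A$, we obtain
$$\int_W(c_W-w)\,d\mu\le\delta_a(\nu(W)).$$
As $y\to\infty$,
$$-L'(y)=a\int_0^1u(1+yu)^{-a-1}du\sim\frac{1}{(a-1)y^2},\qquad\delta_a(y)=\frac{(1+y)^{-a}}{-L'(y)}\sim(a-1)y^{2-a}.$$
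Thus $\delta_a$ is continuous on $[0,\infty]$. Letting $W$ increase to $E$ proves (6).

*Step 2. A moment inequality.* Fix $B\in[0,\infty)$ and expand
$$L(B-x)=\sum_{n\ge0}\ell_nx^n\qquad(|x|<1+B).$$
If $\gamma$ is a standard gamma variable with shape $a-1$, then
$$L(y)=\frac1{a-1}\int_0^\infty e^{-yu}P(\gamma>u)\,du.$$
Hence $\ell_n/\ell_0=\mathrm EX^n/n!$, where $X$ has density proportional to $e^{-Bu}P(\gamma>u)$ on $(0,\infty)$.

A log-concave density has a log-concave survival function (Barlow and Proschan, 1975). Since $a-1>1$, this applies to $\gamma$, and then to $X$. Therefore $P(X>t+u)\le P(X>t)P(X>u)$. Multiply by $t^{n-2}/(n-2)!$ and integrate over $t,u>0$. This gives, for $n\ge2$ and trivially for $n=1$,
$$\ell_n/\ell_{n-1}\le\ell_1/\ell_0.\tag{13}$$

*Step 3. Sufficiency.* Assume (6) and let $c=\|w\|_\infty$. If $w$ is constant, take the mixed Poisson process directed by $\xi\mu$, where
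$$\mathrm Ee^{-\theta\xi}=\exp\Big\{-\int_0^\theta(1+cu)^{-a}du\Big\}.$$
Such a variable exists because the integrand is completely monotone.

Otherwise $c>0$, and (6) forces $B=\nu(E)<\infty$ and $M=\mu(E)<\infty$. It then reads $cM\le\ell_0/\ell_1$. By (13), the measures
$$\rho_n:=\ell_{n-1}\mu-M\ell_n\nu\qquad(n\ge1)$$
are nonnegative. For Borel $0\le\varphi\le1$, summing the series gives
$$\sum_{n\ge1}\rho_n(\varphi)\,\nu(\varphi)^{n-1}=M\ell_0-\mu(1-\varphi)\,L(\nu(1-\varphi)).$$

Take independent Poisson processes on $E^n$ with mean measures $\rho_n\otimes\nu^{\otimes(n-1)}$. Their total mass is $M\ell_0<\infty$. Let $N$ consist of all coordinates of all their points. Campbell's theorem gives
$$\mathrm E\prod_{x\in N}\varphi(x)=\exp\{-\mu(1-\varphi)\,L(\nu(1-\varphi))\}.$$
The choice $\varphi=1-s\mathbf 1_A$ shows that $N$ is a $\mathrm{PT}_a$ process with $\beta=\nu$. It is simple because $b=0$. ∎

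## 6 Summary and discussion

For point processes without fixed atoms, NB counts on all bounded Borel sets force the dispersion to be a constant plus a measure. Inequality (4) then separates the possible dispersions from the impossible ones. Its constant arises in the necessity proof from the singularity of a generating function, and in the construction from the requirement that a probability be at most one. Every possible system of count laws is realized by a Poisson cluster process, although infinite divisibility was never assumed.

Two cases are not settled here. For $a>2$ we have the exact criterion only for simple processes. Processes with fixed atoms are also excluded. They include the problem of describing count vectors whose unthinned subset sums are all NB, where Lemma 5.1 does not apply.
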